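\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,geometry,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Predatory Majority Attacks on Permissionless Blockchains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A majority attack can have a negative cost in the short run, but entry by honest miners appears to remove the gain. We show that this protection can fail entirely once entrants form expectations. We study repeated, publicly observed, deterministic hash races in which the reward per unit of hash falls as hash rises. Some miners can procure more hash than the chain can pay for, and each of them is, with a small probability $\eps$, committed to orphaning all rival blocks. In \emph{every} equilibrium, as their discount factor $\delta$ tends to one, all but a vanishing share of discounted time is spent in a war of attrition among them or under the monopoly of its winner. This holds even if attacking honest miners loses money, rivals are equally patient, and every fork draws a bounded external sanction. With linear costs we find the threshold. Suppose one attacker pays $\kappa$ times the market price for outside hash, and one defender will, with probability $\nu$, keep mining at a loss. For $\delta$ near one, honest mining can survive if $1-\delta+\nu\gg\eps^{\kappa}$ and cannot if $1-\delta+\nu\ll\eps^{\kappa}$.
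\end{abstract}

\newpage

\section{Introduction}

A permissionless blockchain is meant to be open to any miner willing to pay for the work. \cite{nakamoto2008} expected mining rewards to keep even a very large miner honest. \cite{huberman2021} showed how free entry can then protect users from monopoly pricing. Both arguments require that driving other miners out does not pay.

The economics of majority attacks casts doubt on this. \cite{budish2025} observed that an attacker earns the rewards on his own chain, so that his net cost may be zero. \cite{gans2023} showed that it may be negative. An incumbent who forks the chain needs less hash power than the whole network used before, and on his slower chain each block earns higher fees. They suggested that such attacks could concentrate mining while escaping notice, and concluded that security must come from social mechanisms outside the protocol.

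Their result concerns the short run. If equally efficient miners enter at once to replace the attacker's hash power, he must outwork the full network, and the cost of the attack is positive again. But those entrants are paying for blocks that are about to be orphaned. Whether they come depends on what they expect, and what they expect depends on past attacks. \citet[Section 5.3]{gans2023} leave the equilibrium analysis of this long-run problem open.

We provide such an analysis in a repeated game. Each period is a deterministic hash race whose moves are publicly observed, and miners may enter, exit, fork and counterattack. We make three main assumptions. First, the reward per unit of hash rises when hash is withdrawn from the chain, which is the force that Gans and Halaburda identified. Second, some miners, whom we call contenders, are at least as patient as the rest and can procure more hash than the chain can pay for. They may pay any finite premium for it and need no particular initial share. Third, each contender is, with a small probability $\eps$, committed to orphaning everyone else's blocks.

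Our main result (Theorem~\ref{thm:main}) is that no equilibrium then keeps the chain open when contenders are patient. They fight a war of attrition, after which the winner mines alone at his monopoly level. All other outcomes take up a share of discounted time of at most $C(1-\delta)\eps^{-\theta}$, where $\delta$ is the contenders' discount factor and $C$ and $\theta$ depend only on the one-period game. The reason is that resisting a committed attacker loses money. Rivals resist only while they hope he will give up, and each attack uses up some of that hope. A lone contender therefore pays a bounded amount for a reputation that earns monopoly profit indefinitely.

We also measure what stands in his way. Against short-lived entrants whom he can always outwork, the cost of the takeover is of order at most $\ln(1/\eps)$, and so is the expected number of forks (Proposition~\ref{prop:short}). Patient rivals can raise the cost to a power of $1/\eps$, and with linear costs we determine that power (Theorem~\ref{thm:sharp}). The same theorem says how much of one social mechanism is needed. If the attacker pays $\kappa$ times the market price for outside hash, then as $\delta\to1$ the probability that a defender will mine at a loss must be of order at least $\eps^{\kappa}$, and a large multiple of this suffices in some equilibrium.

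Earlier equilibrium results on mining are more favorable to decentralization. With fixed hash shares, \cite{biais2019} and \cite{mueller2026} construct decentralized equilibria. The latter also show that centralized equilibria generically exist, and that no others do when one miner's fixed share exceeds one half. \cite{arnosti2022} obtain an oligopoly when miners invest but do not fork, and \cite{moroz2020} show that the threat of counterattack can deter double-spending. On the other side, \cite{buterin2018} and \cite{shibuya2021} show that a sustained attack can drive out other participants, taking the attacker's persistence as given, and \cite{newman2023} shows that small miners are cheap to bribe. Here hash power is chosen at a cost, the attacker's persistence is in doubt, and the conclusion covers all equilibria.

The method comes from the theory of reputation. Predation sustained by a small doubt is due to \cite{kreps1982} and \cite{milgrom1982}, and Proposition~\ref{prop:short} adapts the argument of \cite{fudenberg1989}. For two equally patient players, \cite{cripps2005} and \cite{atakan2012} prove reputation results under strictly conflicting interests. Lemma~\ref{lem:reputation} builds on their insight that a player can be paid for resisting only out of what his opponent loses. With two-sided reputation, \cite{abreu2000} and \cite{atakan2013} obtain wars of attrition, and \cite{barbieri2023} study the symmetric equilibrium of a finitely repeated contest among many players. Relative to this work, we treat all equilibria with any number of reputation builders and rivals, and we obtain an explicit exponent together with an equilibrium that attains it.

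Section 2 sets up the model and its honest benchmark. Section 3 describes the attack, and Section 4 derives its long-run cost and the main theorem. Section 5 considers miners who do not maximize profit and establishes the threshold. Section 6 turns to Proof of Stake, and Section 7 concludes.

\section{Benchmark Outcome Without Reputation}\label{sec:benchmark}

There is a finite set $\mathcal M$ of potential miners. Time runs in periods $t=0,1,\dots$, and the blocks that win a period are final. Hash power comes in integer units. In each period, miner $i$ can deploy up to $\bar h_i\ge1$ units, owned or rented. The cost of $h$ units is $c_i(h)$, where $c_i$ is non-decreasing and $c_i(0)=0<c_i(1)$. Entry and exit are free. A miner who deploys any hash in a period is \emph{active}.

In each period there is an \emph{honest branch}, open to everyone, and a private branch for each miner. The \emph{weight} of a branch is the hash placed on it. The period begins with a public random signal, uniform on $[0,1]$, which miners may use to coordinate. It then proceeds in rounds. In each round, miners simultaneously add hash to the honest branch or to their own branches, and all additions are observed. The period ends after the first round in which nobody adds anything.\footnote{Thus random block arrivals are replaced by their mean. Late additions play the role of blocks that are withheld and then released, and others can respond to them.} The heaviest branch wins. Ties go to the honest branch and otherwise follow a fixed order. A period has only finitely many possible plays.

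If the winning branch has weight $w\ge1$, each unit on it earns $p(w)>0$ in block rewards and fees. All other hash is orphaned. If miner $i$ deploys $h_i$ units, of which $x_i$ are on the winning branch, his payoff is
\[
u_i=x_i\,p(w)-c_i(h_i)-K_i ,
\]
where the first term is zero if $x_i=0$. The \emph{sanction} $K_i\ge0$ may depend in any way on the play of the period, except that it is zero if $i$ is inactive or no hash is orphaned. It can represent a fine, or a temporary fall in the value of rewards after a fork. There is no double-spending, so that $V_{attack}=0$ in the notation of \cite{gans2023}.

\begin{assumption}\label{as:p}
The reward per unit of hash, $p(w)$, is strictly decreasing in $w$.
\end{assumption}

\noindent With a fixed difficulty $D$, we have $p(w)=(R+\Phi(w))/D$, where $R$ is the block reward and $\Phi(w)$ the fees per block. The assumption is then the congestion effect in Lemma 2 of \cite{gans2023}. When difficulty adjusts fully, total rewards per period are a constant $W$, and the assumption holds because $p(w)=W/w$.

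Our running example is the \emph{linear case}. Here $p(w)=H/w$ for an integer $H\ge2$, and there are no sanctions. One miner, $A$, has a capacity greater than that of all the others together. He owns one unit and pays a premium for outside hash, so that $c_A(h)=1+\kappa(h-1)$ for $h\ge1$, with $\kappa\ge1$. Every other miner has $c_j(h)=h$. At least $H$ of them are \emph{small}: they have capacity one and care only about the current period. Thus $H$ is both the total reward and the free entry level of hash.

In the linear case, honest mining is a subgame perfect equilibrium for all discount factors. Let $H$ designated small miners each put one unit on the honest branch in the first round of every period, and let nobody else act. After a deviation, the period is completed with any subgame perfect equilibrium of the one-period game, and later play is unchanged. Everyone earns zero. A deviator can be rewarded only on a branch of weight at least $H$, where $p\le1$, so no deviation is profitable. We call this the \emph{honest regime}. To orphan the honest branch, $A$ needs $H+1$ units and loses
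\begin{equation}\label{eq:g}
g=(\kappa-1)H+1>0 .
\end{equation}
This is the sense in which entry appears to secure the chain.

\section{Description of a Predatory Attack}

We return to the general model. Miner $i$'s \emph{monopoly profit} is $m_i=\max_{1\le h\le\bar h_i}\{h\,p(h)-c_i(h)\}$. Fix a maximizer $h_i^m$. A period is \emph{monopolized by $i$} if he is the only active miner and earns $m_i$.

The attack we study is \emph{exclusion}. Miner $i$ puts nothing on the honest branch, and in every round he brings the weight of his own branch up to
\[
\min\big\{\bar h_i,\ \max\{h_i^m,\ 1+w_{-i}\}\big\},
\]
where $w_{-i}$ is the current weight of the heaviest other branch. That is, he mines as a monopolist and outworks any challenger for as long as he can. We say that he \emph{conforms} in a round if he makes this move, and that he \emph{departs} otherwise.

\begin{assumption}\label{as:c}
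There is a non-empty set $\mathcal C\subseteq\mathcal M$ of \emph{contenders} with the following properties.
\begin{enumerate}
\item[(i)] For each $i\in\mathcal C$, $m_i>0$, and $h\,p(\bar h_i)<c_j(h)$ for all $j\ne i$ and $1\le h\le\bar h_j$.
\item[(ii)] Contenders have discount factor $\delta\in(0,1)$. Every other miner $j$ has a discount factor $\delta_j\in[0,\delta]$.
\item[(iii)] Each contender is, privately and independently with probability $\eps\in(0,1)$, \emph{committed} to conforming forever. Otherwise he is \emph{normal} and maximizes expected discounted payoff. All other miners are normal.
\end{enumerate}
\end{assumption}

\noindent Part (i) says that no rival can profit on a branch as heavy as a contender's full capacity. With a common linear cost, it says that this capacity exceeds the free entry level of hash, which is the requirement for an outside attack in \cite{budish2025}. The committed type in (iii) stands for a miner who values control of the chain for its own sake. Both assumptions are maintained unless we say otherwise.

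A \emph{node} is a public history. The nodes of a period run from the one just after its signal to the one just after its final round, and $t(z)$ is the period of node $z$. Let $U(z)$ be the set of contenders who have never departed. For $i\in U(z)$, let
\[
S_i(z)=\eps+(1-\eps)\prod\Pr(\text{normal $i$ conforms at }y),
\]
where the product is over the rounds $y$ leading to $z$. Then $S_i$ is non-increasing along play and stays in $[\eps,1]$. Write $S_i^+(z)$ for its value after $i$ conforms at $z$, and $\Delta_i(z)=S_i(z)-S_i^+(z)$, with $\Delta_i=0$ at the last node of a period. To the other miners, the probability that $i$ departs at $z$ is $\Delta_i(z)/S_i(z)$.

\emph{Equilibrium} means perfect Bayesian equilibrium. Beliefs about different miners are independent. A contender $i\in U(z)$ is believed to be committed with probability $\eps/S_i(z)$, and one who has departed is known to be normal. Normal miners act optimally at every node.\footnote{\label{fn:exist}An equilibrium exists from any node and any such beliefs. If the signal is ignored, there are countably many nodes with finitely many moves each. Beliefs and conditional payoffs are continuous in strategies in the product topology. The Kakutani--Fan--Glicksberg theorem gives a profile with no profitable one-shot deviation, and with discounting this is sequentially rational.}

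Let $d_i=m_i-u_i$ be contender $i$'s \emph{shortfall} from monopoly profit, and let $u_{-i}=\sum_{j\ne i}u_j$. Our assumptions place his interests in strict conflict with those of everyone else.

\begin{lemma}\label{lem:conflict}
There are positive constants $\eta$ and $(\rho_i,\gamma_i)_{i\in\mathcal C}$ such that, for every contender $i$ and every play of a period:
\begin{enumerate}
\item[(a)] $d_i\ge0$ and $u_{-i}\le\rho_id_i$. Unless $i$ monopolizes the period, $(1+\rho_i)d_i-u_{-i}\ge\eta$.
\item[(b)] If $i$ conforms throughout, then $u_j\le-\eta$ for every other active miner $j$, and $d_i\le\gamma_i\,(-u_{-i})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $x_i=0$, then $u_i\le0<m_i$. Otherwise
\[
u_i\le x_ip(w)-c_i(x_i)\le x_ip(x_i)-c_i(x_i)\le m_i ,
\]
and the middle inequality is strict if $w>x_i$. So $d_i\ge0$, and $d_i=0$ implies that nobody else is rewarded. In that case $u_{-i}\le0$, with equality only if nobody else is active. Since there are finitely many plays, $\rho_i$ exists. The expression $d_i+(\rho_id_i-u_{-i})$ is then a sum of non-negative terms. It vanishes only if $d_i=u_{-i}=0$, that is, only if $i$ monopolizes the period.

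(b) Nobody adds hash in the final round, so $i$'s branch is either strictly the heaviest or has weight $\bar h_i$. In the first case an active miner $j\ne i$ earns no reward. In the second he earns at most $h_jp(\bar h_i)<c_j(h_j)$. Either way $u_j<0$. If nobody else is active, then $d_i=0$. Finiteness gives $\gamma_i$, and an $\eta$ that serves for both parts.
\end{proof}

The product $\theta_i=\rho_i\gamma_i$ governs what follows. By losing a dollar, rivals can cost a conforming attacker at most $\gamma_i$. For each dollar he gives up, they can gain at most $\rho_i$.

In the linear case we take $\mathcal C=\{A\}$, and $m_A=H-1$. Total payoffs never exceed $H-1$, so $\rho_A=1$ will do. If $A$ conforms and the heaviest other branch ends with weight $w_{-A}$, then $d_A=\kappa w_{-A}$ and the others lose at least $w_{-A}$. So we can take $\gamma_A=\theta_A=\kappa$.

\section{Long-Run Costs of a Majority Attack}

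Fix an equilibrium. Let $\E_z$ denote expectation at node $z$ under the public beliefs. Let $\E^i_z$ denote expectation when $i$ conforms forever and the others follow their equilibrium strategies. For a per-period quantity $f$, write
\[
[f]_z=\E_z\sum_{s\ge t(z)}\delta^{s-t(z)}f_s ,\qquad [f]^i_z=\E^i_z\sum_{s\ge t(z)}\delta^{s-t(z)}f_s .
\]
These sums include the whole of the current period. The subscript $0$ refers to the start of the game. The \emph{share of time} in which an event occurs is $(1-\delta)\sum_t\delta^t\Pr(\text{it occurs in period }t)$.

We will repeatedly use the following change of measure. For $i\in U(z)$, a path from $z$ to $y$ along which $i$ conforms has likelihood ratio
\begin{equation}\label{eq:density}
S_i(y)/S_i(z)
\end{equation}
under $\E_z$ relative to $\E^i_z$. This holds because, given the public history, the others' moves have the same law under both and are independent of $i$'s move.

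Suppose that honest mining would give $i$ a profit of $\pi_i$ per period. The net cost of permanent exclusion, including its opportunity cost, is then
\begin{equation}\label{eq:net}
[d_i]^i_0-\frac{m_i-\pi_i}{1-\delta}.
\end{equation}
The proof of Lemma~\ref{lem:conflict} shows that $\pi_i<m_i$ whenever honest mining rewards anyone else. So the net cost tends to $-\infty$ as $\delta\to1$, provided the first term stays bounded. We now bound it.

\subsection{Short-lived entrants}

We begin with one attacker who faces entrants that look only at current profit. Let $\bar W=\max_w w\,p(w)$, over feasible weights, be the most that the chain can pay in a period.

\begin{proposition}\label{prop:short}
Suppose that $A$ is the only contender, that $\bar h_A>\sum_{j\ne A}\bar h_j$, and that all other miners have $\delta_j=0$ and bear no sanctions. In every equilibrium, if $A$ conforms forever, the others' expected total spending over all periods, undiscounted, is at most $\bar W\ln(1/\eps)$. Hence $[d_A]^A_0\le\gamma_A\bar W\ln(1/\eps)$.
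\end{proposition}

\begin{proof}
Drop the subscript $A$ on $S$ and $\Delta$. Fix a period, and let $y_1,y_2,\dots$ be the nodes at which its rounds are played while $A$ conforms. Let $k(y)$ be the others' expected additional spending in the round at $y$.

At $y_l$, each entrant can stop adding hash. So his expected further spending is at most his expected reward. Entrants are rewarded only if $A$ departs, and then receive at most $\bar W$ in total. Ignoring any spending after the round of a departure and using \eqref{eq:density},
\[
\E^A_{y_l}\sum_{r\ge l}\big(S(y_r)k(y_r)-\bar W\Delta(y_r)\big)\le0 .
\]
Multiply this by $1/S(y_l)-1/S(y_{l-1})\ge0$, which is known at $y_l$, with the convention $1/S(y_0)=0$. Summing over $l$ and taking expectations gives
\[
\E^A_0\sum_rk(y_r)\le\bar W\,\E^A_0\sum_r\frac{\Delta(y_r)}{S(y_r)}\le\bar W\,\E^A_0\sum_r\ln\frac{S(y_r)}{S^+(y_r)} .
\]
Summed over periods, the logarithms telescope to at most $\ln(1/\eps)$. The last claim follows from Lemma~\ref{lem:conflict}(b).
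\end{proof}

For example, take the linear case with only small rivals, $\kappa=10$ and $\eps=10^{-12}$. The attacker's shortfall is less than 277 periods of mining rewards. With daily periods and a 10\% annual interest rate, the stream of rewards he captures is worth about 3,650 periods. Moreover, each fork requires some entrant to spend at least $\min_jc_j(1)$. The expected number of forks that the attack ever causes is therefore of order at most $\ln(1/\eps)$, and after the last of them an observer sees no orphaned blocks at all.

\subsection{Patient rivals}

A patient rival may mine at a loss in order to make the attacker give up, and rivals may reward and punish one another for doing so. We use only one fact about their behavior, which is that each of them can leave. Fix $\bar u$ such that $\sum_j|u_j|\le\bar u$ for every play of a period.

\begin{lemma}\label{lem:participation}
At any node $z$, conditional on miner $j$ being normal, his expected payoff from the periods after $t(z)$, discounted by $\delta$, is non-negative. Hence $[\sum_{j\in J}u_j]_z\ge-\bar u$ for any set $J$ of miners known at $z$ to be normal.
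\end{lemma}

\begin{proof}
Let $v_s$ be normal $j$'s continuation value at the first node of period $s$, using his own discount factor $\delta_j\le\delta$. He can stay inactive, so $v_s\ge0$. With $t=t(z)$, and conditioning on $z$ and on his being normal, we have $\E u_{j,s}=\E[v_s-\delta_jv_{s+1}]$ for $s>t$. Therefore
\[
\sum_{s>t}\delta^{s-t-1}\E u_{j,s}=\E v_{t+1}+(\delta-\delta_j)\sum_{s>t}\delta^{s-t-1}\E v_{s+1}\ge0 .
\]
The current period contributes at least $-\bar u$ to the sum over $J$.
\end{proof}

The next lemma turns a limit on the rivals' expected losses into a limit on the cost of the attack. In this section the function $G$ will be the constant $\bar u$. The general form is needed in Section~\ref{sec:extensions}.

\begin{lemma}\label{lem:reputation}
Let $Z$ be a set of nodes at which contender $i$ has never departed, and which play does not leave while he conforms. Suppose that $[u_{-i}]_z\ge-G(z)$ on $Z$, where $G\ge\bar u$ is a bounded martingale when $i$ conforms. Then for every $z\in Z$,
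\[
[d_i]_z\le[d_i]^i_z\le\gamma_i\Big(1+\frac1{\theta_i}\Big)\eps^{-\theta_i}\,G(z).
\]
\end{lemma}

\begin{proof}
The first inequality holds because the committed type conforms and the normal type does at least as well as he would by conforming. For the second, drop the subscript $i$ on $S,\Delta,\rho,\gamma,\theta$. Let $L(z)=[-u_{-i}]^i_z$ be the rivals' loss against permanent exclusion. By Lemma~\ref{lem:conflict}(b), $L\ge0$ and $[d_i]^i_z\le\gamma L(z)$. It therefore suffices to bound $L$.

\emph{Step 1: what resistance can earn.} Suppose that $i$ departs at $y\in Z$ with positive probability. He is then normal and departing is optimal, so his discounted shortfall conditional on departing is at most $\gamma L(y)$. By Lemma~\ref{lem:conflict}(a), the rivals' discounted payoff conditional on his departing is at most $\theta L(y)$.

Now split $[u_{-i}]_z$ into two parts, writing $\delta_y=\delta^{t(y)-t(z)}$ and summing over the nodes $y$ reached from $z$ on. By \eqref{eq:density}, the period of $i$'s first departure and all later periods contribute at most
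\[
\frac{\theta}{S(z)}\,\E^i_z\sum_y\Delta(y)\delta_yL(y).
\]
A period $s$ that ends before any departure has likelihood ratio $1-\sum_{y:\,t(y)\le s}\Delta(y)/S(z)$. After exchanging the order of summation, these periods contribute exactly
\[
-L(z)+\frac1{S(z)}\,\E^i_z\sum_y\Delta(y)\delta_yL(y).
\]
Since $[u_{-i}]_z\ge-G(z)$ and $\delta_y\le1$, we obtain
\begin{equation}\label{eq:key}
L(z)\le G(z)+\frac{1+\theta}{S(z)}\,\E^i_z\sum_y\Delta(y)L(y).
\end{equation}

\emph{Step 2: improving a bound.} Suppose that $L\le f(S)G$ on $Z$, for some non-negative, non-decreasing function $f$ on $[\eps,1]$. If $\Delta(y)>0$, then the next node $y'$ lies in the same period, so
\[
L(y)=\E^i_yL(y')\le f(S^+(y))\,G(y).
\]
For $x\in(\eps,S(z)]$, let $y_x$ be the node at which $S^+(y_x)<x\le S(y_x)$, and put $G(y_x)=0$ if there is none. Along every path,
\[
\sum_y\Delta(y)f(S^+(y))G(y)\le\int_\eps^{S(z)}f(x)\,G(y_x)\,dx .
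\]
Each $y_x$ is a stopping time, so $\E^i_zG(y_x)\le G(z)$. By \eqref{eq:key}, it follows that $L\le(\Psi f)(S)\,G$ on $Z$, where
\[
(\Psi f)(x)=1+\frac{1+\theta}{x}\int_\eps^xf(r)\,dr .
\]
The function $\Psi f$ is again non-decreasing. Indeed, $\frac1x\int_\eps^xf$ is the average over $[0,x]$ of the non-decreasing function that extends $f$ by zero.

\emph{Step 3: iteration.} The hypothesis of Step 2 holds for the constant $f_0=1/(1-\delta)$, and hence for every $\Psi^nf_0$. Direct integration shows that
\[
f^*(x)=\frac{(1+\theta)(x/\eps)^\theta-1}{\theta}
\]
satisfies $\Psi f^*=f^*$. By induction on $n$,
\[
|\Psi^nf_0(x)-f^*(x)|\le\sup|f_0-f^*|\cdot\Big(\frac{1+\theta}{\eps}\Big)^n\frac{(x-\eps)^n}{n!},
\]
which tends to zero. Thus $L\le f^*(1)G\le(1+1/\theta)\eps^{-\theta}G$.
\end{proof}

The bound does not involve $\delta$ when $G$ is constant. Patient rivals would pay a great deal to win the chain back. But an attacker who expects little further resistance will concede only a little, and a small concession can pay for only a little resistance. With a single contender, Lemmas~\ref{lem:participation} and~\ref{lem:reputation} show that the net cost \eqref{eq:net} tends to $-\infty$ as $\delta\to1$, uniformly over equilibria, whatever his initial share and whatever he pays for outside hash.

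\subsection{Competing attackers}

With several contenders, one might hope that each is held in check by the others, so that all of them back down and share the honest branch. We now show that this cannot happen with appreciable probability when they are patient.

If at some node exactly one contender has never departed, he is the \emph{winner}. If instead the last two or more depart in the same round, the winner is the one among them with the lowest index. A period is \emph{contested} if, at its end, at least two contenders have never departed. A period is \emph{closed} in either of two cases:
\begin{itemize}
\item it is contested, and only the contenders who have never departed are active;
\item it is not contested, and the winner monopolizes it.
\end{itemize}
Every other period is \emph{open}. In particular, a period is open whenever two or more miners are rewarded in it.

\begin{theorem}\label{thm:main}
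Under Assumptions~\ref{as:p} and~\ref{as:c}, let $\theta=\max_{i\in\mathcal C}\theta_i$. There is a constant $C$, depending only on the one-period game, such that in every equilibrium:
\begin{enumerate}
\item[(a)] the share of time in open periods is at most $C(1-\delta)\eps^{-\theta}$;
\item[(b)] the number $\tau$ of contested periods satisfies
\[
\E_0\big[\tau\,\mathbf 1\{\text{at most one contender is committed}\}\big]\le\frac{C}{1-\delta}.
\]
In particular, a winner emerges almost surely unless two contenders are committed.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use $O(\cdot)$ for upper bounds whose constants depend only on the one-period game. Let $X=\eps^{-\theta}\ge1$, and let $e_t$ indicate that period $t$ is open.

Suppose first that the winner $i$ has been determined by node $z$. All other miners are then known to be normal. By Lemma~\ref{lem:conflict}(a), in the current and later periods we have $\eta e\le(1+\rho_i)d_i-u_{-i}$ and $u_j\le\rho_id_i-\sum_{l\ne i,j}u_l$. Lemma~\ref{lem:participation} therefore gives
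\begin{equation}\label{eq:winner}
[e]_z\le O(1+[d_i]_z)\quad\text{and}\quad[u_j]_z\le O(1+[d_i]_z)\ \text{ for }j\ne i .
\end{equation}

We prove by induction on $n\ge1$ that, at every node $z$ with $|U(z)|=n$,
\begin{equation}\label{eq:induction}
[e]_z\le O(X)\quad\text{and}\quad[u_j]_z\le O(X)\ \text{ for }j\notin U(z).
\end{equation}
Part (a) is the case $n=|\mathcal C|$ at the start of the game. For $n=1$, apply Lemma~\ref{lem:reputation} with $Z=\{z:U(z)=\{i\}\}$ and $G=\bar u$, and then use \eqref{eq:winner}.

Let $n\ge2$, write $U=U(z)$, and let $i$ be the member of $U$ with the lowest index. Let $\sigma$ be the first node from $z$ on at which a member of $U$ departs, and let $\sigma'$ be the next node. Terms involving $\sigma'$ are zero if nobody ever departs. If $U(\sigma')$ is non-empty, the induction hypothesis applies there. The remaining case is that all of $U$ depart at once, which makes $i$ the winner.

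Consider a node $y$ with $U(y)=U$. Let $q(y)$ be the probability that $i$ departs at $y$, and $r(y)$ the probability that all other members of $U$ do. These events are independent. Suppose that both probabilities are positive, and let $\bar d(y)$ be the expected value of $[d_i]$ at the next node, given that all of $U$ depart. Put $V_i=m_i/(1-\delta)$.

If $i$ departs while another member of $U$ does not, the induction hypothesis limits his payoff to $O(X)$. His equilibrium departures therefore yield at most $r(y)(V_i-\bar d(y))+O(X)$. He could instead conform at $y$. If all the other members depart, Lemma~\ref{lem:reputation} then guarantees him $V_i-O(X)$. If they do not, he can stop mining and obtain at least $-\bar u$. Since departing is optimal, the terms in $V_i$ cancel and
\[
r(y)\,\bar d(y)\le O(X).
\]
Sum over the nodes $y$ from $z$ up to and including $\sigma$. The expectation of $\sum_yq(y)$ is the probability that $i$ departs at $\sigma$, which is at most one. Hence
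\[
\E_z\big[\mathbf 1\{U(\sigma')=\emptyset\}\,[d_i]_{\sigma'}\big]=\E_z\sum_yq(y)r(y)\bar d(y)\le O(X).
\]
Together with \eqref{eq:winner} and the induction hypothesis, this shows that period $t(\sigma)$ and all later periods contribute at most $O(X)$ to $[e]_z$, and to $[u_j]_z$ for each $j\notin U$.

In the earlier periods all members of $U$ conform. Let $a_j$ be the expected discounted number of those periods in which $j\notin U$ is active. By Lemmas~\ref{lem:conflict}(b) and~\ref{lem:participation},
\[
-\bar u\le[u_j]_z\le-\eta a_j+O(X).
\]
Thus $[u_j]_z\le O(X)$ and $a_j\le O(X)$. Such a period is open only if some $j\notin U$ is active, so $[e]_z\le\sum_{j\notin U}a_j+O(X)\le O(X)$. This proves \eqref{eq:induction}.

(b) Consider a normal contender $i$ at the first node of a period, with $i\in U$ and $|U|\ge2$. Let $\tau_i$ be the number of periods, starting with this one, at whose end these two conditions still hold. He loses at least $\eta$ in each of them, by Lemma~\ref{lem:conflict}(b) applied to another member of $U$. In each later period he earns at most $m_i$. His value is non-negative, so, conditional on his being normal,
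\[
\E\delta^{\tau_i}\ge\beta_i:=\frac{\eta}{\eta+m_i}.
\]
With $T=\lceil\ln(2/\beta_i)/(1-\delta)\rceil$, we get $\Pr(\tau_i<T)\ge\beta_i-\delta^T\ge\beta_i/2$. Repeating this every $T$ periods gives $\E\tau_i\le2T/\beta_i$. If at most one contender is committed, then $\tau\le\sum_{i\text{ normal}}\tau_i$, with each $\tau_i$ counted from period $0$.
\end{proof}

A truce fails because a contender who expects the others to back down does better by holding out for one more round. He is then the only miner who might be committed, and the monopoly is his. The contest itself may take a substantial share of time, but only one miner is rewarded in each closed period of it. Afterwards the winner sets hash power to maximize $h\,p(h)-c_i(h)$. Where rewards come from congestion fees, he supplies block space as a monopolist would, although the protocol still permits anyone to enter.

The theorem holds for every fixed schedule of sanctions. Sanctions still matter, since they can raise $C$ and $\theta$, and with them the patience that a takeover requires. They do not change the limit as $\delta\to1$.

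\section{Model Extensions}\label{sec:extensions}

\subsection{Miners who do not maximize profit}

Some miners may defend a blockchain at their own expense. To allow for this, fix a contender $i$, who is committed with probability $\eps$ as before. Suppose that each other miner $j$ is, independently with probability $\nu_j$, \emph{irregular} and follows an arbitrary strategy. Otherwise he is normal. The committed type of another contender counts as irregular. Let $\nu=\sum_{j\ne i}\nu_j$.

\begin{proposition}\label{prop:irregular}
There is a constant $C$, depending only on the one-period game, such that in every equilibrium both $(1-\delta)[d_i]^i_0$ and the share of time not monopolized by $i$ are at most $C(1-\delta+\nu)\,\eps^{-\theta_i}$.
\end{proposition}

\begin{proof}
Let $Z$ be the set of nodes that play can reach while $i$ conforms. Let $\nu(z)$ be the sum over $j\ne i$ of the posterior probabilities that $j$ is irregular. These posteriors do not depend on $i$'s type, so $\nu(z)$ is a martingale when $i$ conforms. The proof of Lemma~\ref{lem:participation} still applies to normal miners, and an irregular miner loses at most $\bar u$ per period. Hence
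\[
[u_{-i}]_z\ge-G(z),\qquad G(z)=\bar u\Big(1+\frac{\nu(z)}{1-\delta}\Big).
\]
Lemma~\ref{lem:reputation} gives the first bound. By Lemma~\ref{lem:conflict}(a), the expected discounted number of periods not monopolized by $i$ is at most $\big((1+\rho_i)[d_i]_0+G(0)\big)/\eta$, which gives the second.
\end{proof}

\subsection{Cost advantages}

Theorem~\ref{thm:main} does not say who wins. If $\theta_i<1$, Proposition~\ref{prop:irregular} shows that $i$ does, almost without a contest, when $\eps$ is small and $\delta$ is close enough to one. Any cost advantage is enough for this if capacity is large.

\begin{proposition}\label{prop:cost}
Let $p(w)=W/w$ and $c_j(h)=c_jh$ for all $j$, with no sanctions and with types as in Assumption~\ref{as:c}. Suppose that contender $A$ has $c_A<c:=\min_{j\ne A}c_j$ and $(c-c_A)\bar h_A>2W$. Then we can take $\theta_A<1$, and in every equilibrium the share of time not monopolized by $A$ is at most $C\big(\eps^{1-\theta_A}+(1-\delta)\eps^{-\theta_A}\big)$, where $C$ depends only on the one-period game.
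\end{proposition}

\begin{proof}
Total payoffs never exceed $W-c_A=m_A$, so $\rho_A=1$ will do. Suppose that $A$ conforms. If his branch ends strictly heaviest, then $d_A=c_Aw_{-A}$ and $-u_{-A}\ge c\,w_{-A}$. Otherwise the others have deployed at least $\bar h_A$ units, and
\[
d_A\le W+c_A\bar h_A<c\bar h_A-W\le-u_{-A}.
\]
So we can take $\gamma_A<1$. Now apply Proposition~\ref{prop:irregular} with $\nu=(|\mathcal C|-1)\eps$.
\end{proof}

Without forks, small cost differences lead to an oligopoly \citep{arnosti2022}. Here they lead to a monopoly of the lowest-cost miner.

\subsection{How much loyalty is needed}

We now show that the bound in Proposition~\ref{prop:irregular} identifies the true threshold. Take the linear case with $A$, the small miners, and one further miner $B$. The defender $B$ has capacity $H$ and discount factor $\delta$, and is not a contender. With probability $\nu\in[0,\frac12]$ he is \emph{loyal}. A loyal defender puts $H$ units on the honest branch in the first round of every period until $A$ has departed, and maximizes profit from then on. Beliefs about his loyalty are updated in the same way as beliefs about commitment.

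\begin{theorem}\label{thm:sharp}
In the linear case with a defender, let
\[
\Lambda=\frac{1-\delta+\nu}{\eps^{\kappa}} .
\]
There is a constant $C$, independent of $\eps$, $\delta$ and $\nu$, such that:
\begin{enumerate}
\item[(a)] in every equilibrium, the share of time not monopolized by $A$ is at most $C\Lambda$;
\item[(b)] in some equilibrium, with probability at least $1-C(\Lambda^{-1/\kappa}+1-\delta)$, no hash is ever orphaned and $H$ small miners share the honest branch in every period after the first.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:irregular} with $\theta_A=\kappa$. The equilibrium in part (b) is constructed in the Appendix.
\end{proof}

Setting $\nu=0$ shows that the exponent in Theorem~\ref{thm:main} cannot be lowered in the linear case. More generally, the attacker's impatience, $1-\delta$, and the defender's possible loyalty, $\nu$, are substitutes. Against a very patient attacker only loyalty remains. The premium on outside hash also takes on a new role. It enters the cost \eqref{eq:g} of a single attack linearly, but it is the exponent in the long-run threshold. Doubling $\kappa$ squares the small probability of loyalty that the chain needs, up to constants that depend on $\kappa$.

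\section{Proof of Stake under the Longest Chain Rule}

The same reasoning applies to the Proof of Stake protocols considered by \cite{gans2023}, provided that validators can add stake in response to one another as miners add hash in Section~\ref{sec:benchmark}. Read $h_i$ as stake and $c_i$ as the cost of locking up capital. Let $T$ be the total stake in a period. A branch backed by stake $w$ fills a fraction $w/T$ of the slots, so the branch with the most stake is the longest. Let $Y(w/T)$ be its total block rewards and fees, which are shared in proportion to stake.

\begin{proposition}
Suppose that $Y(1)>0$ and $Y(\phi)\le Y(1)$ for all $\phi\le1$, and that Assumption~\ref{as:c} holds with $p(w)=Y(1)/w$. Then the conclusions of Theorem~\ref{thm:main} hold for this staking game.
\end{proposition}

\begin{proof}
Validator $i$'s reward is $x_ip(w)-K_i$, where $K_i=\frac{x_i}{w}\big(Y(1)-Y(w/T)\big)\ge0$. This is zero if $i$ is inactive or no stake is orphaned, so it is an admissible sanction. Assumption~\ref{as:p} holds as well.
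\end{proof}

The condition on $Y$ allows fees per block to rise when slots are left empty. It requires only that total revenue does not.

\section{Conclusion}

Free entry can make an attack on honest miners unprofitable in the period in which it occurs, and still fail to keep a blockchain open. When the reward per unit of hash falls with hash power, there is a monopoly profit to be won. When patient miners can outwork the network and might be committed to doing so, every equilibrium is spent almost entirely in contesting that profit or collecting it. In the linear case, honest mining can survive when impatience and loyalty together are large relative to $\eps^\kappa$, and cannot when they are small.

The analysis has limits. Races are deterministic and observed, miners are recognized from one period to the next, and difficulty and pending transactions carry no state across periods. Sanctions are bounded in each period, so a permanent collapse of the token, or a change of protocol by its users, lies outside the model. Such responses may well deter a takeover. Our results suggest that work on external security mechanisms should focus on them, on the supply of hash for rent, and on the credibility of defenders who will mine at a loss.

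\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $m=H-1$ and $V=m/(1-\delta)$. We may assume that $\delta$ exceeds any fixed threshold below one that depends only on the one-period game. Otherwise the claim is vacuous for large $C$, and any equilibrium will do. In particular, assume that $\delta\ge\frac12$ and $\delta V\ge2\bar u$. To \emph{revert} means to complete the current period with a subgame perfect equilibrium of the one-period game and then play the honest regime forever. We revert only after $A$ has departed, when types no longer matter.

\medskip\noindent\emph{Monopoly regimes.} For $i\in\{A,B\}$, regime $M_i$ has $i$ follow exclusion with $h^m_i=1$. If he fails to do so, play reverts. The other miners play an equilibrium of the rest of the period, found by backward induction with $i$'s behavior fixed, in which they all stay inactive as long as none of them has been active. This is possible because nobody can earn a positive payoff against $i$: either his branch wins, or the winning weight is at least $H$. Their future payoffs are zero whatever they do. Miner $i$ gets at least $\delta V-\bar u$ by conforming and at most $\bar u$ otherwise.

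Thus $M_B$ is a continuation equilibrium once $A$ has departed. Regime $M_A$ is one once $A$ has departed or $B$ is known not to be loyal. Started at the beginning of a period, $M_i$ gives $V$ to $i$ and zero to everyone else. Regime $M_A$ can also start after a first round in which $A$ conformed or was inactive, and it then gives each other miner at most zero.

\medskip\noindent\emph{The final state.} Play will pass through states $N,N-1,\dots,0$ for as long as $A$ conforms. In state $0$ he is believed to be committed with probability one, and $B$ enters this state believed to be loyal with probability $\nu$. While $A$ conforms, normal $B$ and the small miners add nothing, which is optimal given their beliefs. If $A$ departs, play reverts. Normal $A$ plays a best response. Let $v_0$ be his value on entering state $0$.

Against a loyal defender he never has a positive payoff in any period. On the other hand, he can conform for one round, and then continue forever if $B$ is inactive and stop otherwise. Hence
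\[
(1-\nu)V-1\le v_0\le(1-\nu)V .
\]

\medskip\noindent\emph{The other states.} With $g$ as in \eqref{eq:g}, define $v_n=\delta v_{n-1}-g$, and let $N$ be the last index with $v_N\ge0$. Since $g\ge1$, we have $N\le V$. Also $v_N<g/\delta$, and $N\ge2$ for $\delta$ near one. For $1\le n\le N$, put $b_n=\delta V-v_n$. This sequence is increasing, and
\begin{equation}\label{eq:b1}
b_1=g+\delta(V-v_0)\ge1+\delta\nu V .
\end{equation}
Define
\[
s=\eps\prod_{n=1}^{N-1}\Big(1+\frac H{b_n}\Big),\qquad q_N=1-s,\qquad q_n=\frac{H}{H+b_n}\quad(1\le n<N).
\]
We show below that $s\le C'\Lambda^{-1/\kappa}$ for a constant $C'$. We may therefore assume that $s\le\frac12$, since otherwise the claim is again vacuous for large $C$.

Play starts in state $N$. In state $n\ge1$, both types of $B$ put $H$ units on the honest branch in the first round, and the small miners are inactive. Miner $A$ either conforms throughout the period or \emph{concedes} by staying inactive. His normal type mixes so that the overall probability of concession is $q_n$. This is feasible because $\prod_{n=1}^N(1-q_n)=\eps$, so that $S_A$ falls from $1$ to exactly $\eps$. It also yields the beliefs specified in state $0$.

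If $A$ conforms, the next state is $n-1$. If he concedes, the next public signal selects $M_A$ with probability $v_n/(\delta V)$. For $n<N$, it selects $M_B$ otherwise. For $n=N$, it selects $M_B$ with probability $H/(\delta V)$ and the honest regime with the remaining probability, which is positive for $\delta$ near one.

If $A$ alone deviates from these prescriptions, he has departed, and play reverts. If $B$ alone deviates, which he can do only in the first round, he is known not to be loyal, and $M_A$ starts at once. After any other deviation, play follows an arbitrary continuation equilibrium, which exists by the argument in footnote~\ref{fn:exist}.

\medskip\noindent\emph{Incentives in state $n\ge1$.} Normal $A$ gets $-g+\delta v_{n-1}=v_n\ge0$ by conforming, and also gets $v_n$ by conceding. Any other behavior gives him at most zero, because the honest branch carries $H$ units and play then reverts. For the same reason a small miner cannot earn a positive payoff by entering.

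Normal $B$ gets at most zero by deviating. If he complies, he loses $H$ in the current period when $A$ conforms and breaks even when $A$ concedes. His value in state $0$ is zero. By induction, his value in state $n<N$ is $q_nb_n-(1-q_n)H=0$. In state $N$ it is $(1-s)H-sH\ge0$. So the profile is an equilibrium.

\medskip\noindent\emph{The probability of honest mining.} The event in the theorem occurs if $A$ concedes in period $0$ and the honest regime is selected. This has probability at least
\[
1-s-\frac{g/\delta+H}{\delta V},
\]
and the last term is at most a constant times $1-\delta$. It remains to bound $s$. Since $g+m=\kappa H$, for $2\le n\le N$ we have
\[
b_n-b_{n-1}=g+(1-\delta)v_{n-1}=\kappa H-(1-\delta)(m+b_{n-1}).
\]
Dividing by $b_n\ge b_{n-1}\ge1$ gives
\[
\frac{\kappa H}{b_n}\le\ln\frac{b_n}{b_{n-1}}+(1-\delta)H .
\]
Using $N\le V$ and $b_n\le V$, we obtain
\[
\ln\frac s\eps\le\sum_{n=1}^{N-1}\frac H{b_n}\le H+\frac1\kappa\Big(\ln\frac V{b_1}+mH\Big).
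\]
By \eqref{eq:b1} and $\delta\ge\frac12\ge\frac1H$, we have $V/b_1\le H/(1-\delta+\nu)$. Therefore $s\le C'\eps\,(1-\delta+\nu)^{-1/\kappa}=C'\Lambda^{-1/\kappa}$, where $C'$ depends only on $H$ and $\kappa$.
\end{proof}

\end{document}
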